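# Optimal Quantum Clustering with Noisy Queries via Seed Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering with a faulty oracle that can be queried in superposition. There are $n$ items in $k$ hidden clusters, and every pair carries a fixed same-cluster answer that is correct with probability $\frac12+\frac\delta2$. Classical algorithms need $\Omega(n(k+\log n)/\delta^2)$ queries. The published efficient ones also pay a $\mathrm{poly}(k,1/\delta)$ term, which reaches $n^2$ near the conjectured computational threshold $k\approx\delta\sqrt n$.

We show that the quantum query complexity for balanced clusters is $\Theta(n\sqrt k/\delta)$, with no logarithmic factor and no additive term. A polynomial time algorithm attains this bound for all $k$ up to $\Omega(\delta\sqrt n/\log^2n)$. More generally, without knowing $k$, it uses $O(\frac1\delta\sum_i s_i\sqrt i)$ queries on clusters of sizes $s_1\ge s_2\ge\cdots$. We prove a matching lower bound for every size distribution in which no cluster is too small or holds almost all the items. Both bounds extend to the stochastic block model with arbitrary edge probabilities $p>q$. The main ingredient is a procedure that uses known members of a cluster to sample new members at a decreasing cost.

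## 1 Introduction

This paper concerns clustering with noisy queries, a model introduced by Mazumdar & Saha (2017) with entity resolution and signed edge prediction in mind. An algorithm must find a hidden partition of $n$ items by asking whether two items lie in the same part. Each answer may be wrong, and asking again returns the same answer. The table of all answers is a sample from the stochastic block model (SBM), so the problem measures how much of such a graph one must read to find its communities.

When the answers come from a program or a stored table, such as a fixed imperfect classifier, they can in principle be queried in superposition. We determine the query complexity in this setting up to a constant factor. Our algorithm is efficient and, in the faulty oracle model, works to within logarithmic factors of the cluster size $\sqrt n/\delta$ at which spectral methods on the whole table stop working.

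**Problem definition.** A set $V$ of $n$ items is partitioned into unknown clusters of sizes $s_1\ge\dots\ge s_k$. Let $0\le q<p\le1$ be known. A symmetric matrix $A$ with zero diagonal is drawn once. Its entries above the diagonal are independent bits, with mean $p$ inside a cluster and mean $q$ between clusters. A query is one use of the unitary
$$|u,v,z\rangle\mapsto|u,v,z\oplus A_{uv}\rangle .$$
To *recover* a cluster is to output exactly its set of items. Probabilities are over $A$ and the algorithm. The signal strength is
$$\beta=\frac{p-q}{\sqrt{p(1-q)}} .$$
The faulty oracle is the case $p=\frac{1+\delta}2$, $q=\frac{1-\delta}2$, for which $\delta\le\beta\le2\delta$.

### 1.1 Previous Results

Mazumdar & Saha (2017) proved a classical lower bound of $\Omega(nk/\delta^2)$ and gave an inefficient algorithm with $O(nk\log n/\delta^2)$ queries. Efficient algorithms were developed in that paper and by Larsen et al. (2020), Peng & Zhang (2021), Del Pia et al. (2022) and Zurek & Chen (2024).

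Xia & Huang (2022) settled the leading term. They proved a lower bound of $\Omega(n\log n/\delta^2)$, and used best arm identification to recover all clusters of size $\Omega(k^4\log n/\delta^2)$ with
$$O\left(\frac{n(k+\log n)}{\delta^2}+\frac{k^8\log^3n}{\delta^4}\right)$$
queries. For balanced clusters their second term is $k^4\log^2n/\delta^4$. Mukherjee et al. (2023) allowed any number of small clusters. For $s\ge C\sqrt n\log^2n/\delta$, they recover all clusters of size at least $s$ with $O(\frac{n^2\log^2n}{s\delta^2}+\frac{n^4\log^2n}{s^4\delta^4})$ queries.

The term $k^4/\delta^4$ is the cost of reading all pairs in a sample of about $k^2/\delta^2$ items, the size at which spectral clustering starts to work. Peng & Zhang (2021) conjectured that efficient classical algorithms cannot avoid some additive term.

We know of no earlier quantum bounds for this problem. The closest work is by Chen et al. (2025), who approximate the top $k$ eigenvectors of a gapped $d\times d$ matrix in time $kd^{1.5+o(1)}$ and prove a nearly matching lower bound for one eigenvector. On a sample of size $k^2/\delta^2$, this costs about $k^4/\delta^3$. At $n\approx k^2/\delta^2$, that exceeds our total cost by a factor of about $k^{3/2}$.

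### 1.2 Our Contribution

Our algorithm has no additive term, and it needs neither $k$ nor a gap between cluster sizes.

**Theorem 1.1.** *There are an absolute constant $c$ and a polynomial time quantum algorithm, given only $n,p,q$, with the following property. For every partition, with probability at least $1-n^{-4}$, it outputs only true clusters, including all those of size at least*
$$s_*=c\cdot\min\left\{\frac{\sqrt n\log^2n}{\beta},\ \frac{k\log^4n}{\beta^2}\right\},$$
*and the number of queries it makes is*
$$O\Big(\frac1\beta\sum_{i=1}^k s_i\sqrt i\Big)=O\Big(\frac{n\sqrt k}{\beta}\Big).$$

If only the large clusters are wanted, the cost is independent of the number of small ones.

**Theorem 1.2.** *Given $s\ge c\sqrt n\log^2n/\beta$, a polynomial time quantum algorithm outputs exactly the clusters of size at least $s$, with probability at least $1-n^{-4}$, using $O(\frac n\beta\sqrt{n/s})$ queries.*

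Our lower bound holds on average, for each distribution of cluster sizes and regardless of running time.

**Theorem 1.3.** *Let $k\ge2$, and let $\pi_1\ge\dots\ge\pi_k\ge100/n$ sum to one. Put each item in cluster $i$ independently with probability $\pi_i$. Any quantum algorithm that recovers the partition with probability at least $3/4$ needs at least $\frac{n}{360\beta}\sum_{i\ge2}\pi_i\sqrt i$ queries.*

**Corollary 1.4.** *In the setting of Theorem 1.3, suppose $\pi_1\le0.9$ and $n\pi_k\ge2s_*$. Then the quantum query complexity of exact recovery is $\Theta(\frac n\beta\sum_i\pi_i\sqrt i)$, and it is attained in polynomial time. For the faulty oracle with uniform labels, it is $\Theta(n\sqrt k/\delta)$ for all $2\le k\le\delta\sqrt n/(2c\log^2n)$.*

*Proof.* By the Chernoff bound, with high probability every cluster size is within a factor two of its mean. Sorting the sizes can only decrease $\sum_i s_i\sqrt i$, so Theorem 1.1 gives the upper bound. Since $\pi_1\le0.9$, omitting the term $i=1$ in Theorem 1.3 loses only a constant factor. ∎

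Taking $\lfloor n/2s\rfloor$ uniform labels shows that Theorem 1.2 is also optimal for $s\le n/4$.

The cost per item thus falls from $(k+\log n)/\delta^2$ to $\sqrt k/\delta$, and the logarithm that Xia & Huang proved necessary classically disappears. When $p=O(q)$, the size $\sqrt n/\beta$ is the Kesten–Stigum scale. For $p=1$ and $q=\frac12$, going polynomially below it in Theorem 1.2 would solve the planted clique problem in quantum polynomial time.

We follow the classical plan of finding a reference set in each cluster and then comparing every item with these sets. The new difficulty is to find the references within the budget, which is only about $k^{5/2}/\delta^3$ at the threshold. We never read the sampled matrix or compute its eigenvectors. Instead, we map $j$ known members of a cluster to a quantum state close to uniform on that cluster. The amplitude of this state grows like $\sqrt j$, so drawing $2j$ new members costs only $O(\sqrt j)$ times as much as drawing the first. Mistakes do not accumulate, because a fraction $\eta$ of wrong members has probability $O(\eta^2)$ in the next measurement. We call this procedure *seed doubling*.

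### 1.3 Other Related Work

Several of our steps adapt known ideas.

- Projecting fresh columns onto the singular space of an independent block is the approach of McSherry (2001) and Vu (2018). Mukherjee et al. (2023) use it without a size gap.
- Alternating matrix multiplication with measurement appears in the quantum power method of Chen et al. (2025), which reconstructs the whole vector at each step.
- Section 3.4 adapts the robust input recovery of Buhrman et al. (2007).
- The expression $\sum_i\pi_i\sqrt i$ is the cost of quantum search with advice (Montanaro, 2010).
- Our lower bound is a distributional form of the weighted adversary method (Ambainis, 2006).

Wang et al. (2021) study quantum best arm identification. Regev & Schiff (2008) rule out a search speedup when the oracle fails afresh on each call. That model differs from ours, in which the errors are fixed.

## 2 Preliminaries and Tools

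Throughout, $n$ exceeds an absolute constant and $\ell=\log_2n$. Write $\Delta=p-q$ and $\nu=p(1-q)$, so that $\beta=\Delta/\sqrt\nu$. Then
$$\beta^2\le\Delta\le\nu\le1,\qquad a(1-a)\le\nu\ \text{ for all }a\in[q,p].\tag{1}$$
We fix $\eta=10^{-6}$ and absolute constants $c_0,c_1,c_2$, each sufficiently large in terms of the earlier ones. Norms are Euclidean or operator norms, and $\mathbf 1_S$ is the indicator vector of $S$. Appendix A lists the concentration bounds we use.

**Counting and search.** A subroutine that is called in superposition is made unitary by deferring its measurements.

**Lemma 2.1** (Brassard et al., 2002). *Let $\phi$ be the fraction of ones in a list of bits. With $O(h)$ queries, one obtains an estimate within $2\pi\sqrt{\phi(1-\phi)}/h+\pi^2/h^2$ of $\phi$ with probability at least $8/\pi^2$.*

**Lemma 2.2** (Høyer et al., 2003). *Suppose each of $r$ bits is computed by a quantum subroutine with error at most $1/10$. With $O(\sqrt r\log\frac1\xi+\log^2\frac1\xi)$ calls and error at most $\xi$, one can find a bit equal to one or report that there is none.*

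The dependence on $\xi$ comes from repeating their constant error algorithm and checking its answers.

**Block encodings.** A circuit *encodes* a possibly rectangular matrix $H$ if $H$ is the submatrix of its unitary obtained by fixing designated input and output qubits to zero. Encodings can be multiplied, and the inverse circuit encodes the adjoint. All encoded matrices below are real. The next lemma states uniform singular value amplification, singular value thresholding and fixed-point amplitude amplification.

**Lemma 2.3** (Gilyén et al., 2019). *Suppose a circuit encodes $H$, and let $0<\xi<1/2$. The following circuits can be constructed in time polynomial in their size.*

*(a) If $\gamma\ge1$ and $\|H\|\le1/(2\gamma)$, then $O(\gamma\log(\gamma/\xi))$ uses of the circuit and its inverse encode a matrix within $\xi$ of $\gamma H$.*

*(b) If $0<\theta\le1/4$, then $O(\theta^{-1}\log(1/\xi))$ uses encode a matrix within $\xi$ of $f(\sqrt{H^\top H})$. Here $f:[0,1]\to[0,1]$ depends only on $\theta$ and $\xi$, vanishes on $[0,\theta]$, and equals one on $[2\theta,1]$.*

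*(c) Let $\psi$ be a unit vector prepared by a circuit, and let $\alpha>0$. A sampler with $O(\alpha^{-1}\log(1/\xi))$ uses of both circuits returns a row index $y$. If $\|H\psi\|\ge\alpha$, its distribution is within total variation distance $\xi$ of $y\mapsto(H\psi)_y^2/\|H\psi\|^2$.*

These circuits have the stated cost even on inputs that violate the hypotheses.

## 3 Algorithm for Instances with Bounded Cluster Sizes

We first treat instances in which no cluster is much larger than those we seek. Section 4 reduces the general problem to this case.

**Theorem 3.1.** *Let $c_2\sqrt N\ell^2/\beta\le s\le N\le n$. Let $U$ be a fixed union of clusters with $|U|\le N$, each having fewer than $2s$ items. With probability at least $1-n^{-5}$, Algorithm 3 outputs exactly the clusters in $U$ of size at least $s$. It runs in polynomial time and makes $O(\frac N\beta\sqrt{N/s})$ queries.*

Call a cluster in $U$ *large* if it has at least $s$ items. Put $K=N/s$. The assumption on $s$ is equivalent to
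$$s\ge c_2^2K\ell^4/\beta^2.\tag{2}$$
Let $b=2^L$ be the least power of two that is at least $c_0\ell/\beta^2$, and put
$$m=c_1K\ell/\beta^2 .$$
Then $b\le\eta^2m$ and $m\le s$, so $L\le\ell$. About $b$ members of a cluster suffice to recognize the others. About $m$ members make it visible in the spectrum of a sample.

### 3.1 Layers and a Membership Test

We sample disjoint subsets of $U$, called *layers*. There are $\lceil10\ell\rceil$ groups of *wide* layers, each group consisting of $X,Y_0,\dots,Y_L$. There are also two *narrow* layers $Z$ and $Z'$.

Each item independently joins at most one layer. It joins a given wide layer with probability $m/s$ and a given narrow layer with probability $2b/s$. These probabilities sum to $O(\ell^2m/s)$, which is less than one by (2). By the Chernoff bound, the following hold with probability at least $1-n^{-10}$.

- **(L1)** Each wide layer has at most $2Km$ items. It has at most $4m$ from each cluster and at least $m/2$ from each large cluster.
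- **(L2)** Each narrow layer has at most $4Kb$ items, including at least $b$ from each large cluster.

For the rest of this section, fix layers with these properties. They are independent of $A$.

For an item $u$ and a set $R$, let $\phi(u,R)=|R|^{-1}\sum_{v\in R}A_{uv}$. Call $(u,R)$ *typical* if $\phi(u,R)$ is within $\Delta/10$ of its expectation, computed with $u$ and $R$ fixed. The next lemma is proved in Appendix B.

**Lemma 3.2.** *Let $|R|\ge b/2$. A fixed pair $(u,R)$ is typical with probability at least $1-n^{-20}$. There is a procedure $\mathsf{Test}(u,R)$ with $O(\beta^{-1}\log\frac1\xi)$ queries that, on a typical pair and with error at most $\xi$,*

1. *accepts if at least a $0.96$ fraction of $R$ lies in the cluster of $u$;*
2. *rejects if at most half of $R$ lies in the cluster of $u$.*

### 3.2 The Spectral Filter

The *block* $(T,T')$ between two wide layers is the matrix $B=(A_{uv}-q)_{u\in T,v\in T'}$. Its mean is
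$$M=\Delta\sum_D\mathbf 1_{D\cap T}\mathbf 1_{D\cap T'}^\top,\tag{3}$$
where $D$ ranges over the clusters. The nonzero singular values of $M$ are the nonzero numbers $\Delta\sqrt{|D\cap T||D\cap T'|}$. By (L1) and Cauchy–Schwarz, each is at most $4\Delta m$ and their sum is at most $2\Delta Km$.

Put $t=\lceil10Km\rceil$ and $\Lambda=t\min\{1,16\nu\}$. Call a block *regular* if $\|B-M\|\le\eta\Delta m/2$ and every row and column of $B$ has $\ell_1$ norm at most $4\nu t$. The following lemma is also proved in Appendix B.

**Lemma 3.3.** *Each block is regular with probability at least $1-n^{-10}$. A circuit making $O(\ell/\sqrt\nu)$ queries to a regular block encodes $\widetilde B/\Lambda$, where $\|\widetilde B-B\|\le\Delta/n$.*

In particular, $\|\widetilde B-M\|\le\eta\Delta m$ for a regular block.

Fix a group and an index $1\le i\le L$. We use the block $(X,Y_i)$ to build a low rank filter that nearly preserves every large cluster. We then apply the filter to the independent block $B_i=(Y_i,Y_{i-1})$.

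**Lemma 3.4.** *If $(X,Y_i)$ is regular, it determines a matrix $F_i$ on $\mathbb R^{Y_i}$, with $0\preceq F_i\preceq I$, such that:*

*(a) $F_i$ has rank at most $32K$.*

*(b) For each large cluster $C$, the unit vector $\chi=\mathbf 1_{C\cap Y_i}/\sqrt{|C\cap Y_i|}$ satisfies $\|F_i\chi-\chi\|\le4\eta$.*

*(c) If $B_i$ is also regular, a circuit with $O(K\ell^2/\beta)$ queries to these two blocks encodes a matrix $W_i$ with*
$$\Big\|W_i-\frac{F_iB_i}{10\Delta m}\Big\|\le\frac1n .$$
*The description of this circuit does not depend on $A$.*

*Proof.* Let $\widetilde B$ and $M$ refer to the block $(X,Y_i)$. Apply Lemma 2.3(b) to $H=\widetilde B/\Lambda$, with $\theta=\Delta m/(8\Lambda)$ and $\xi=1/(4n)$. This is allowed because $\Lambda\ge t\nu\ge10\Delta m$. Define $F_i=f(\sqrt{H^\top H})$. It annihilates the right singular vectors of $\widetilde B$ with singular value at most $\Delta m/8$. It fixes those with singular value at least $\tau=\Delta m/4$.

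(a) By Weyl's inequality, the rank is at most the number of singular values of $M$ above $\Delta m/16$. As their sum is at most $2\Delta Km$, there are at most $32K$ of them.

(b) Let $\chi'$ be the normalized indicator of $C\cap X$. By (3) and (L1), $M\chi=\varsigma\chi'$ and $M^\top\chi'=\varsigma\chi$ for some $\varsigma\ge\Delta m/2$. Let $\Pi$ and $\Pi'$ project onto the right and left singular spaces of $\widetilde B$ for singular values below $\tau$, including the null spaces. The matrix $\Pi'\widetilde B=\widetilde B\Pi$ has norm at most $\tau$. Therefore
$$\varsigma\|\Pi\chi\|\le\tau\|\Pi'\chi'\|+\eta\Delta m,\qquad \varsigma\|\Pi'\chi'\|\le\tau\|\Pi\chi\|+\eta\Delta m .$$
The larger of the two norms is thus at most $\eta\Delta m/(\varsigma-\tau)\le4\eta$. Finally, $\|\chi-F_i\chi\|\le\|\Pi\chi\|$.

(c) We have $\|\widetilde B_i\|\le5\Delta m$. So Lemma 2.3(a), with $\gamma=\Lambda/(10\Delta m)$, encodes $\widetilde B_i/(10\Delta m)$ to within $1/(4n)$. Multiply this by the encoding of the filter. The errors, including that of $\widetilde B_i$, total at most $1/n$. Both $\gamma$ and $1/\theta$ are $O(K\nu/\Delta)$, so the number of queries is
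$$O\Big(\frac{K\nu\ell}{\Delta}\cdot\frac{\ell}{\sqrt\nu}\Big)=O(K\ell^2/\beta).\qquad∎$$

No gap between cluster sizes is needed. Clusters of intermediate size affect only the rank bound.

### 3.3 Seed Doubling

Applied to one item of a large cluster, $W_i$ produces a nearly uniform state on that cluster, with amplitude about $1/\sqrt m$. Sampling $b$ members this way would take $b\sqrt m$ uses of $W_i$, which is too many when $\beta$ is small. Algorithm 1 feeds its samples back in and needs only $O(\sqrt{bm})$ uses.

> **Algorithm 1.** $\mathsf{SeedDoubling}(u;X,Y_0,\dots,Y_L)$, for $u\in Y_0$
>
> 1. Set $J_0=\{u\}$.
> 2. For $i=1,\dots,L$:
>    - Put $j=2^{i-1}$ and $\psi=\mathbf 1_{J_{i-1}}/\sqrt{|J_{i-1}|}$.
>    - Run the sampler of Lemma 2.3(c) independently $2j$ times on $W_i$ and $\psi$, with $\alpha=\frac1{40}\sqrt{j/m}$ and $\xi=\eta^2$.
>    - Let $J_i\subseteq Y_i$ be the set of returned items.
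> 3. Output $J_L$.

**Lemma 3.5.** *Algorithm 1 makes $O(K^{3/2}\ell^3/\beta^3)$ queries and outputs at most $b$ items. If $u$ lies in a large cluster $C$, then $|J_L\cap C|\ge(1-\eta)b$ with probability at least $0.9$.*

*Proof.* Round $i$ uses $W_i$ a total of $O(j\sqrt{m/j})$ times. The sum over all rounds is $O(\sqrt{bm})=O(\sqrt K\ell/\beta^2)$. Lemma 3.4(c) now gives the query bound.

Call $J_i$ *good* if $|J_i\cap C|\ge(1-\eta)2^i$. The set $J_0$ is good. We bound the probability that round $i$ is the first to produce a set that is not good. So suppose that $J=J_{i-1}$ is good, and recall that $|J|\le j$.

*The signal.* Let $M_i$ be the mean of $B_i$, and let $\chi$ be as in Lemma 3.4. By (3),
$$B_i\mathbf 1_J=a\chi+y+g,\qquad g=(B_i-M_i)\mathbf 1_J,$$
where
$$a=\Delta|J\cap C|\sqrt{|C\cap Y_i|}\ge\tfrac12\Delta j\sqrt m .$$
The vector $y$ is the sum of the at most $\eta j$ columns of $M_i$ indexed by $J\setminus C$. Each has norm at most $2\Delta\sqrt m$, so $\|y\|\le4\eta a$.

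*The noise.* Neither $J$ nor $F_i$ depends on the block $B_i$. Conditioned on them, the coordinates of $g$ are independent and centered, with variance at most $\nu j$. Hence
$$\mathbb E\|F_ig\|^2\le\nu j\operatorname{tr}(F_i^2)\le32K\nu j.$$
By Markov's inequality,
$$\Pr[\|F_ig\|>\eta a]\le\frac{128K}{\eta^2\beta^2mj}=\frac{128}{\eta^2c_1\ell j}.\tag{4}$$

Suppose that both blocks of this round are regular and that $\|F_ig\|\le\eta a$. Lemma 3.4 gives
$$10\Delta m\,W_i\mathbf 1_J=a\chi+z,$$
$$\|z\|\le4\eta a+4\eta a+\eta a+\frac{10\Delta m\sqrt j}{n}\le10\eta a.\tag{5}$$
The last step uses $m\le n$. Thus $\|a\chi+z\|\ge a/2$, and so $\|W_i\psi\|\ge\frac1{40}\sqrt{j/m}$, as the sampler requires.

*The samples.* Call a sample *wasted* if it lies outside $C$ or repeats an earlier sample of the round. The restriction of $\chi$ to any $2j$ coordinates has norm at most $2\sqrt{j/m}\le2\eta$. By (5), whatever the earlier samples were, the next one is wasted with probability at most
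$$\Big(\frac{2\eta a+10\eta a}{a/2}\Big)^2+\eta^2\le600\eta^2 .$$
If $J_i$ is not good, then at least $w=\lfloor2\eta j\rfloor+1$ samples were wasted. This has probability at most
$$\binom{2j}{w}(600\eta^2)^w\le(600e\eta)^w\le0.0017^{\,w}.\tag{6}$$

As $j$ runs through the powers of two, $w$ equals one for the first $19$ values and then strictly increases. So the bounds (6) sum to less than $0.04$. The bounds (4) sum to less than $0.01$. Some block is irregular with probability at most $2Ln^{-10}$. The total is below $0.1$. ∎

### 3.4 Labeling All Items without a Logarithmic Overhead

Once reference sets are available, one item can be labeled with constant error. Reducing this error to $1/n$ for each item would cost a factor $\log n$. Following Buhrman et al. (2007), we instead search for the mistakes.

Suppose a subroutine computes the label of any given item of $U$ with $Q$ queries and error at most $1/10$. Comparing its answer with a stored guess tests whether that guess is wrong. To *repair* a set of items, we search it for a wrong guess using Lemma 2.2. If the search returns an item, we recompute its label by majority vote. A repair changes at most one guess.

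> **Algorithm 2.** $\mathsf{LabelAll}(U,N)$
>
> 1. Guess each label independently, with error at most $10^{-4}$. Set $h=N$.
> 2. While $h>c_0\ell$:
>    - Assign the items independently and uniformly to $h$ buckets.
>    - Repair each nonempty bucket once, with error at most $10^{-4}$.
>    - Set $h=\lceil h/2\rceil$.
> 3. Repair $U$ a total of $\lceil c_0\ell\rceil$ times, each with error at most $n^{-20}$.
> 4. Output the guesses.

**Lemma 3.6.** *Algorithm 2 makes $O(NQ)$ queries and finds all labels with probability at least $1-n^{-10}$.*

*Proof.* We maintain the invariant that at most $h/100$ guesses are wrong. After step 1, it fails with probability $e^{-\Omega(N)}$.

Consider a round in which the invariant holds, and place the wrong items into buckets one at a time. Each *collides* with an earlier wrong item with conditional probability at most $1/100$. By the Chernoff bound, except with probability $e^{-\Omega(h)}$, there are at most $h/1000$ collisions and at most $h/1000$ failed repairs.

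After a successful repair, the number of wrong guesses in a bucket equals its number of collisions. After a failed repair, it is larger by at most two. So at most $3h/1000\le h/200$ wrong guesses remain, which restores the invariant.

Step 3 corrects the remaining guesses. Every round has $h>c_0\ell$, so the total failure probability is at most $n^{-10}$.

By Cauchy–Schwarz, the square roots of the bucket sizes sum to at most $\sqrt{Nh}$. A round therefore costs $O(Q\sqrt{Nh})$, and these costs sum to $O(NQ)$. Step 3 costs $O(Q(\sqrt N\ell^2+\ell^3))$. This is also $O(NQ)$, since $N\ge\ell^4$ by (2). ∎

### 3.5 Putting the Pieces Together

Some runs of seed doubling will fail, and others will find the same cluster. The narrow layers deal with both issues.

> **Algorithm 3.** $\mathsf{BoundedClustering}(U,N,s)$
>
> 1. Sample the layers. Stop with no output if a layer is empty or exceeds its size bound in (L1) or (L2).
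> 2. In each group, run $\mathsf{SeedDoubling}$ from $\lceil4K\rceil$ independent uniform items of $Y_0$.
> 3. For each output $J$ with $|J|\ge b/2$, using tests with error $n^{-20}$:
>    - Let $S=\{v\in Z:\mathsf{Test}(v,J)\text{ accepts}\}$. Discard $J$ if $|S|<b$.
>    - Let $R=\{v\in Z':\mathsf{Test}(v,S)\text{ accepts}\}$. Keep $R$ if $|R|\ge b$.
> 4. Let $R_1,\dots,R_r$ be the distinct sets kept. Stop with no output if $r=0$ or $r>4K$.
> 5. Run $\mathsf{LabelAll}(U,N)$. Its subroutine, on item $u$, searches for an $i$ such that $\mathsf{Test}(u,R_i)$ accepts, and returns $0$ if there is none.
> 6. Output the classes of nonzero labels that have at least $s$ items.

*Proof of Theorem 3.1.* Fix a large cluster $C$. By (L1), a uniform item of $Y_0$ lies in $C$ with probability at least $1/(4K)$. In each group, apply Lemma 3.5 to the first starting item that lies in $C$. With probability at least $0.9(1-1/e)>1/2$, the group produces a set $J$ with $|J\cap C|\ge(1-\eta)b$. The groups use disjoint entries of $A$, so they are independent. Hence every large cluster has such a set, except with probability $n^{-9}$.

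Next we show that all tested pairs are typical. The sets $J$ do not depend on any entry involving $Z$. The sets $S$ do not depend on any entry involving $Z'$. So Lemma 3.2 applies to all pairs in step 3. It also applies to every pair $(u,D\cap Z')$ with $D$ a cluster and $|D\cap Z'|\ge b$, because these pairs are determined by the layers alone. There are $O(n^3)$ pairs in total. Except with probability $n^{-10}$, all are typical and all tests in step 3 behave as in Lemma 3.2.

On this event, every member of $S$ belongs to a cluster that holds more than half of $J$. There is at most one such cluster $D$, so $S\subseteq D$. It follows that $R=D\cap Z'$. The distinct kept sets are thus disjoint, and $r\le4K$ by (L2). For the set $J$ found above for a large cluster $C$, we get $S=C\cap Z$ and $R=C\cap Z'$. Both have at least $b$ items by (L2).

Now fix $A$ and the kept sets. With $O(1/\beta)$ queries and constant error, $\mathsf{Test}(u,R_i)$ decides whether $u$ lies in the cluster of $R_i$. By Lemma 2.2, the labeling subroutine costs $Q=O(\sqrt K/\beta)$. By Lemma 3.6, step 5 recovers every cluster that has a kept set. Step 6 then outputs exactly the large clusters. The failure probabilities total less than $n^{-5}$.

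Step 2 makes $O(K\ell)$ runs and costs $O(K^{5/2}\ell^4/\beta^3)$. Step 3 costs $O(K\ell\cdot Kb\cdot\ell/\beta)$, which is no larger. By (2),
$$\frac{K^{5/2}\ell^4}{\beta^3}\le\frac{K^{3/2}s}{\beta}=\frac{N\sqrt K}{\beta}.$$
Step 5 also costs $O(N\sqrt K/\beta)$. All circuits and classical computations have polynomial size. ∎

## 4 Algorithm for General Instances

We remove clusters in decreasing order of size. Algorithm 3 outputs exactly the clusters above a size threshold. So, as long as no call fails, the input to the next call is determined by the true partition and does not depend on $A$. We can therefore take a union bound over this fixed sequence of calls, even though they reuse entries of $A$.

### 4.1 Recovering All Clusters above a Given Size

Let $U$ be a fixed union of clusters, let $N=|U|$, and define
$$s_{\min}(N)=c_2\sqrt N\ell^2/\beta .$$
For $s\ge s_{\min}(N)$, the procedure $\mathsf{LargeClusters}(U,s)$ runs through $j=\lfloor\log_2(N/s)\rfloor,\dots,1,0$. At step $j$, it calls Algorithm 3 on the remaining items with parameters $N$ and $2^js$, and removes the clusters returned. It does nothing if $s>N$.

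**Lemma 4.1.** *With probability at least $1-(\ell+1)n^{-5}$, $\mathsf{LargeClusters}(U,s)$ returns exactly the clusters in $U$ of size at least $s$. It makes $O(\frac N\beta\sqrt{N/s})$ queries.*

*Proof.* By induction, all clusters remaining before step $j$ have fewer than $2^{j+1}s$ items. So Theorem 3.1 applies at each step. Step $j$ costs $O(2^{-j/2}\frac N\beta\sqrt{N/s})$, and these costs form a geometric series. ∎

Taking $U=V$ proves Theorem 1.2.

### 4.2 The Final Algorithm

The algorithm keeps a guess $r$ for the number of clusters that hold most of the remaining items. It doubles the guess whenever it fails to remove half of those items.

> **Algorithm 4.** $\mathsf{QuantumClustering}(V,p,q)$
>
> 1. Set $U=V$ and $r=1$.
> 2. While $U\ne\emptyset$:
>    - Put $N=|U|$ and $s=\max\{N/(2r),\,s_{\min}(N)\}$.
>    - Output the clusters returned by $\mathsf{LargeClusters}(U,s)$, and remove them from $U$.
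>    - If $s=s_{\min}(N)$, stop.
>    - If $|U|>N/2$, double $r$.

*Proof of Theorem 1.1.* Each iteration before the last halves $|U|$ or doubles $r$, so there are $O(\ell)$ iterations. By Lemma 4.1, all calls succeed with probability at least $1-n^{-4}$. Assume that they do.

For each value $r$ that is used, let $N_r$ be the size of $U$ when it is first used. Suppose $r\ge2$. The preceding iteration began with fewer than $2N_r$ items and used the guess $r/2$. So every remaining cluster has fewer than $2N_r/r$ items. This has two consequences:
$$r<2k,\qquad N_r\le2\sum_{i>r/4}s_i.\tag{7}$$
The first holds because more than $r/2$ clusters remain. The second holds because the remaining clusters of index at most $r/4$ contain at most $N_r/2$ items. Both inequalities are also true for $r=1$.

An iteration costs $O(N\sqrt r/\beta)$, and $N$ at least halves between iterations with the same $r$. Summing over powers of two and using (7), the total cost is at most a constant times
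$$\frac1\beta\sum_rN_r\sqrt r\le\frac2\beta\sum_is_i\sum_{r<4i}\sqrt r=O\Big(\frac1\beta\sum_is_i\sqrt i\Big).$$

If any items remain at the end, then the last iteration had $s_{\min}(N)\ge N/(2r)$. This gives $\sqrt N\le2rc_2\ell^2/\beta$. Every unrecovered cluster therefore has size below
$$s_{\min}(N)\le\min\Big\{\frac{c_2\sqrt n\ell^2}{\beta},\ \frac{4c_2^2k\ell^4}{\beta^2}\Big\}.\qquad∎$$

## 5 Lower Bound

It is tempting to view clustering as $n$ independent search problems. However, the answer for a pair depends on both labels, so the problems are not independent. We instead run the adversary argument on the SBM distribution itself, using two coupled instances that differ in the label of one item.

**The coupling.** For distinct $i,j\in[k]$ with $h=\max\{i,j\}\le2\min\{i,j\}$, set $w_{ij}=\pi_h/\sqrt h$. All other weights are zero. Write $w_*=\sum_{i,j}w_{ij}$. Then
$$w_*=2\sum_{h\ge2}\Big\lfloor\frac h2\Big\rfloor\frac{\pi_h}{\sqrt h}\ge\frac23\sum_{h\ge2}\pi_h\sqrt h,\qquad \sum_j\frac{w_{ij}^2}{\pi_i\pi_j}\le2.\tag{8}$$
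The second sum has at most $3i/2$ nonzero terms, each at most $1/i$.

Choose an item $u$ uniformly, and choose $(i,j)$ with probability $w_{ij}/w_*$. Define labelings $x,x'$ by $x_u=i$ and $x'_u=j$. Every other item gets an independent label from $\pi$, the same in both.

For each pair $e$, draw an independent uniform $\omega_e\in[0,1]$. Let $A_e=1$ if $\omega_e$ is at most the edge probability of $e$ under $x$, and $A_e=0$ otherwise. Define $A'_e$ from $x'$ with the same $\omega_e$. The joint distribution is unchanged by exchanging $(x,A)$ and $(x',A')$.

Let $\mathsf P(x,A)$ denote the input distribution of Theorem 1.3. Under the coupling,
$$\Pr[u,x,j,A]=\mathsf P(x,A)\,\frac{w_{x_uj}}{n\,w_*\,\pi_{x_u}}.\tag{9}$$

Take a $T$-query algorithm that succeeds with probability at least $3/4$ under $\mathsf P$. We may assume it is unitary until its final measurement. Let $\psi_A^t$ be its state after $t$ queries on input $A$, and define
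$$\Phi_t=\mathbb E\,\mathrm{Re}\langle\psi_A^t,\psi_{A'}^t\rangle .$$
Then $\Phi_0=1$, and gates other than queries do not change this quantity.

**Lemma 5.1.** $\Phi_T\le2\sqrt2/3$.

*Proof.* Put $g(i)=\sum_jw_{ij}/\pi_i$, whose mean under $\pi$ is $w_*$. By (9), the density of $(x,A)$ relative to $\mathsf P$ is $\frac1{nw_*}\sum_vg(x_v)$. Its variance under $\mathsf P$ is at most $\max_ig(i)/(nw_*)$. This is at most $1/100$, because $w_*\ge\pi_ig(i)\ge100g(i)/n$. So the distribution of $(x,A)$ is within total variation distance $1/20$ of $\mathsf P$. Also, $u$ is alone in its cluster with probability at most $(1-100/n)^{n-1}\le e^{-50}$.

Let $\Pi$ project onto the outputs that describe the partition of $x$, unless $u$ is alone in that partition, in which case let $\Pi=0$. Define $\Pi'$ from $x'$ in the same way. If both are nonzero, the two partitions differ, so $\Pi\Pi'=0$ in all cases. We obtain
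$$\rho:=\mathbb E\|\Pi\psi_A^T\|^2\ge\tfrac34-\tfrac1{20}-e^{-50}>\tfrac23 .$$
By symmetry and orthogonality, $\rho':=\mathbb E\|\Pi\psi_{A'}^T\|^2\le1/3$. Split the inner product along $\Pi$ and $I-\Pi$ and apply Cauchy–Schwarz. This gives
$$\Phi_T\le\sqrt{\rho\rho'}+\sqrt{(1-\rho)(1-\rho')}\le2\sqrt2/3.\qquad∎$$

**Lemma 5.2.** $\Phi_t-\Phi_{t+1}\le12\beta/(nw_*)$.

*Proof.* Just before query $t+1$ on input $A$, let $\alpha_e$ be the norm of the component of the state that queries the unordered pair $e$. Define $\alpha'_e$ for $A'$. Then $\sum_e\alpha_e^2\le1$ and $\sum_e{\alpha'_e}^2\le1$.

The query changes the inner product by at most $2\sum_{e:A_e\ne A'_e}\alpha_e\alpha'_e$. Let $I_e$ be the indicator that $A_e=1$ and $A'_e=0$, and put
$$\lambda=\sqrt{\frac p{1-q}}\cdot\frac{w_{ij}}{\pi_j}.$$
By symmetry and the AM–GM inequality,
$$\Phi_t-\Phi_{t+1}\le4\,\mathbb E\sum_eI_e\alpha_e\alpha'_e\le2\,\mathbb E\sum_eI_e\lambda\alpha_e^2+2\,\mathbb E\sum_eI_e\frac{{\alpha'_e}^2}{\lambda}.\tag{10}$$
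The event $I_e=1$ requires $e=\{u,v\}$ for some $v$ with $x_v=i$.

For the first expectation, fix $(x,A)$ and a pair $e$ with $A_e=1$ whose endpoints share a label $i$. There are two choices of $u$. Given $u$ and $j$, we have $A'_e=0$ with probability $\Delta/p$. By (9) and (8), the coefficient of $\mathsf P(x,A)\alpha_e^2$ is
$$2\sum_j\frac{w_{ij}}{nw_*\pi_i}\cdot\frac\Delta p\cdot\sqrt{\frac p{1-q}}\,\frac{w_{ij}}{\pi_j}\le\frac{4\beta}{nw_*}.$$

For the second expectation, fix $(x',A')$ and a pair $e$ with $A'_e=0$. Each of the two choices of $u$ determines both $j=x'_u$ and $i=x'_v$. It contributes only if $w_{ij}>0$, and then $A_e=1$ with probability $\Delta/(1-q)$. So the coefficient of $\mathsf P(x',A'){\alpha'_e}^2$ is at most
$$2\cdot\frac{w_{ij}}{nw_*\pi_j}\cdot\frac\Delta{1-q}\cdot\sqrt{\frac{1-q}p}\,\frac{\pi_j}{w_{ij}}=\frac{2\beta}{nw_*}.$$
Substituting both bounds into (10) proves the lemma. ∎

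*Proof of Theorem 1.3.* By Lemma 5.1, $\Phi_0-\Phi_T>1/20$. Lemma 5.2 and (8) then give
$$T\ge\frac{nw_*}{240\beta}\ge\frac n{360\beta}\sum_{i\ge2}\pi_i\sqrt i.\qquad∎$$

## 6 Conclusion

We have determined the quantum query complexity of clustering with noisy queries up to a constant factor, as a function of the noise and the cluster sizes. For the faulty oracle, the optimum is attained in polynomial time to within logarithmic factors of the spectral threshold. Seed doubling makes finding the clusters no more expensive than assigning items to clusters that are already known.

Three questions remain open. Clusters below our size threshold can still be recoverable with unbounded time, and there we prove only a lower bound. Our algorithm also assumes that $p$ and $q$ are known. Finally, its analysis uses independent errors, and we do not know whether the same complexity is achievable under the semi-random noise of Del Pia et al. (2022).

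## Appendix A. Concentration Inequalities

**Chernoff bound.** Let $S$ be a sum of independent random variables in $[0,1]$. If $\mathbb ES\le\mu$, then $\Pr[S\ge2\mu]\le e^{-\mu/3}$. If $\mathbb ES\ge\mu$, then $\Pr[S\le\mu/2]\le e^{-\mu/8}$. By stochastic domination, the first bound also applies to $d$ indicators that each equal one with probability at most $\mu/d$ given the earlier ones.

**Bernstein's inequality** (Tropp, 2012). Let $E_1,E_2,\dots$ be independent centered $d_1\times d_2$ matrices of norm at most one. Suppose that $\sum_i\mathbb E[E_iE_i^\top]$ and $\sum_i\mathbb E[E_i^\top E_i]$ have norm at most $v$. Then
$$\Pr\Big[\Big\|\sum_iE_i\Big\|\ge x\Big]\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+x/3}\Big).$$
The scalar inequality is the case $d_1=d_2=1$.

## Appendix B. Deferred Proofs from Section 3

### B.1 Proof of Lemma 3.2

Apply Bernstein's inequality with $v=\nu|R|$ and $x=\Delta|R|/10$. Since $\Delta\le\nu$, the pair is atypical with probability at most $2\exp(-|R|\beta^2/210)\le n^{-20}$.

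For a typical pair, $\phi=\phi(u,R)$ lies in $[q-\Delta,p+\Delta]$. The map $a\mapsto a(1-a)$ is $1$-Lipschitz on $[0,1]$, so $\phi(1-\phi)\le2\nu$ by (1). Use Lemma 2.1 with $h=\lceil200/\beta\rceil$. Since $\beta\sqrt\nu=\Delta$ and $\beta^2\le\Delta$, the estimation error is at most $\Delta/10$. The median of $O(\log\frac1\xi)$ estimates has this accuracy with probability at least $1-\xi$. The test accepts if the median is at least $q+0.75\Delta$.

Let $\rho$ be the fraction of $R$ in the cluster of $u$. The expectation of $\phi$ is $q+\rho\Delta$, reduced by $p/|R|\le\Delta/100$ if $u\in R$. If $\rho\ge0.96$, the median is at least $q+(0.96-0.01-0.2)\Delta=q+0.75\Delta$. If $\rho\le1/2$, it is at most $q+0.7\Delta$. ∎

### B.2 Proof of Lemma 3.3

The entries of $B-M$ are independent and centered, bounded by one in absolute value, and have variance at most $\nu$. Both dimensions are at most $t$, and $\nu t\ge\beta^2m\ge c_1\ell$. By Bernstein's inequality, except with probability $n^{-11}$,
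$$\|B-M\|=O(\sqrt{\nu t\ell})=\Delta m\cdot O\Big(\sqrt{\frac{K\ell}{\beta^2m}}\Big)=O(c_1^{-1/2})\,\Delta m .$$
This is at most $\eta\Delta m/2$ for large $c_1$.

Each $|B_{uv}|$ lies in $[0,1]$ and has mean at most $p(1-q)+(1-q)q\le2\nu$. So a given row or column has $\ell_1$ norm above $4\nu t$ with probability at most $e^{-2\nu t/3}$. A union bound proves the first claim.

For the encoding, we factor the matrix and amplify each factor, as in Low & Chuang (2017). For $u\in T$ and $v\in T'$, define
$$G_1|u\rangle=\frac1{\sqrt t}\sum_{v\in T'}\sqrt{|B_{uv}|}\,|u,v\rangle,\qquad G_2|v\rangle=\frac1{\sqrt t}\sum_{u\in T}\operatorname{sgn}(B_{uv})\sqrt{|B_{uv}|}\,|u,v\rangle .$$
Then $G_1^\top G_2=B/t$. Each factor is encoded with two queries. We prepare a uniform superposition over $t$ positions and flag those beyond the end of the layer. We then query the entry, rotate a flag qubit by the required amplitude, and undo the query.

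If $\nu\ge1/16$, then $\Lambda=t$ and we are done. Otherwise, note that each factor has orthogonal columns. Regularity therefore gives $\|G_1\|,\|G_2\|\le2\sqrt\nu$. Apply Lemma 2.3(a) to both factors, with $\gamma=1/(4\sqrt\nu)$ and $\xi=\Delta/(2n\Lambda)$. The product of the resulting encodings is within $2\xi$ of $\gamma^2B/t=B/\Lambda$.

Finally, (1) and (2) give $\Delta\ge1/n$. Hence $\log(\gamma/\xi)=O(\ell)$, and the number of queries is $O(\ell/\sqrt\nu)$. ∎
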